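# The Price of Unknown Constraints in Zeroth-Order Optimization via Lazy Feedback Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order feedback linearization (ZOFL) controls $m$ black-box equality constraints by measuring an $m\times m$ matrix of Jacobian–vector products at every step. The best known guarantee for such methods is $O(n/\epsilon^2)$ queries for an $\epsilon$-KKT point in $\mathbb R^n$. We ask how often this matrix has to be measured. Let $d=n-m$ and let $\Delta$ be the initial objective gap. We give a deterministic algorithm that uses
$$O\Big(n+\frac{d\Delta}{\epsilon^2}+\frac{m\Delta}{\epsilon\log(2+m\epsilon/d)}\Big)$$
queries, each with constraint violation $O(\epsilon^2)$. The leading term in $\epsilon$ is the same as when the feasible manifold is known. We also prove that every randomized algorithm needs $\Omega(m\Delta/(\epsilon\log m))$ queries, even if the objective is known and Jacobian–vector products are exact. When $m\ge(d/\epsilon)^{1+\delta}$, the two bounds agree up to a constant, including the logarithm. The lower bound rests on a random walk on the rotation group whose unobserved part keeps its form under adaptive queries.

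**Keywords.** zeroth-order optimization; black-box constraints; feedback linearization; query complexity; transpose-free linear algebra

**MSC codes.** 90C56, 90C60, 93B52, 65F10

## 1 Introduction

In simulation-based design and control, the constraints are often as opaque as the objective: a simulator reports residuals but no derivatives. When the constraints encode a physical model, their number $m$ can be close to the number of variables $n$. The problem then has only $d=n-m$ degrees of freedom, and one would like its cost to reflect this.

That is possible when the constraints are known. Unconstrained zeroth-order (ZO) methods find an $\epsilon$-stationary point in dimension $d$ with $O(d/\epsilon^2)$ queries [5], which is optimal in high dimension [7]. The same upper bound holds on a $d$-dimensional manifold whose tangent spaces and retraction are given [6].

For black-box constraints, Zhang, Zardini, Ozdaglar, Shamma and Li [1] introduced ZOFL. They observed that feedback linearization needs only Jacobian–vector products, which finite differences supply. Each ZOFL iteration spends at least $2m$ queries on these products. The random-subspace SQP method of Zhang and Zardini [2] develops this approach, and their rate amounts to $O(n/\epsilon^2)$ directional derivatives. Related methods for inequality constraints also scale with $n$ [3, 4]. In all these bounds, an unknown constraint costs as much as a free variable.

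There is a reason to suspect that this is unavoidable. Function values give products with the Jacobian, but not with its transpose. Without the transpose, even one perfectly conditioned $m\times m$ linear system requires $\Omega(m)$ products [9]. However, the systems met along a trajectory are closely related to one another. This leads to the following question.

> *How often must a zeroth-order method re-measure the constraint Jacobian, and how many queries does it cost not to know the constraints?*

**Our Contributions.** First, we design a lazy version of ZOFL in which the constraints contribute only at order $1/\epsilon$, while the $1/\epsilon^2$ term scales with $d$ (Theorem 1). Second, we show that the transpose-free cost of solving a linear system that has drifted for $\ell$ steps from a known one grows exponentially in $\ell$ until it reaches order $m$ (Theorem 2). A measured Jacobian therefore stays useful over a distance of order $\log m$. Third, we prove a lower bound of order $m\Delta/(\epsilon\log m)$ for all randomized algorithms (Theorem 3). Finally, we combine these results to determine the query complexity up to constants when the constraints are numerous (Corollary 4).

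**Notations.** The Jacobian of $h$ is $J_h$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced operator norm. For a matrix $A$ of full row rank, $A^+$ is its pseudoinverse and $P_A=A^+A$ projects onto its row space. For a subspace $V$, $\Pi_V$ is the orthogonal projector onto $V$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\log$ is the natural logarithm.

## 2 Preliminaries

Let $n>m\ge1$ and $d=n-m$. For $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, we study
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. } h(x)=0. \tag{2.1}$$
A *query* at $x$ returns the exact values $f(x)$ and $h(x)$. Only queries are counted. A point $x$ is an *$\epsilon$-KKT point* if
$$\|h(x)\|\le\epsilon,\qquad \min_{\lambda}\|\nabla f(x)+J_h(x)^\top\lambda\|\le\epsilon .$$

### 2.1 Zeroth-order Feedback Linearization: The Controller as a Right Inverse

ZOFL [1] forms random estimates $\widetilde\nabla f$ and $\widetilde J_h$, and then measures $G_f\approx J_h\widetilde\nabla f$ and $G_h\approx J_h\widetilde J_h^\top$. If these two products are exact, its update with stepsize $\eta$ and gain $K$ reads
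$$x_{t+1}-x_t=-\eta\,(I-SJ_h)\widetilde\nabla f-\eta\,SKh(x_t),\qquad S=\widetilde J_h^\top G_h^{-1}. \tag{2.2}$$
Since $J_hS=I$, the first term is tangent to the level set of $h$ and the second contracts the violation. The controller is thus a right inverse $S$ of the Jacobian, and ZOFL rebuilds it at every step.

### 2.2 Jacobian–vector Products from Function Values

We implement finite differences so that they are exactly linear. At each iterate $x_t$, we keep an orthonormal list of the directions $u$ probed there, together with the quotients $(h(x_t+ru)-h(x_t))/r$. When the product with a vector $v$ is requested, we append the normalized component of $v$ orthogonal to the list, if it is nonzero. We then answer by linearity. This costs at most one query, and we denote the answer by $\widehat J_tv$.

Fix any finite part of a run, and extend $\widehat J_t$ by $J_h(x_t)$ on the orthogonal complement of the final list. All answers at $x_t$ are then exact products with one matrix $\widehat J_t$. If $J_h$ is $1$-Lipschitz, each quotient has error at most $r/2$, so
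$$\|\widehat J_t-J_h(x_t)\|\le \sqrt n\,r/2. \tag{2.3}$$
Measuring $\widehat J_t$ in full costs at most $n$ queries.

## 3 Lazy Feedback-Linearization Algorithm

This section develops an algorithm that rarely rebuilds its controller, and then bounds its query complexity.

### 3.1 Algorithm

**Key idea.** In (2.2), $S$ must be accurate because it cancels a normal component of order one. We instead carry an orthonormal frame $U_t\in\mathbb R^{n\times d}$ that is already tangent up to $O(\eta)$.

**Constraint dynamics.** Suppose only that $\|I-J_hS\|\le1/4$. The corrections $x\mapsto x-Sh(x)$ and $U\mapsto U-SJ_hU$ then shrink $h(x)$ and $J_hU$ by a factor of four, to first order. A step of length $\eta$ along $U$ adds $O(\eta^2)$ to $h(x)$ and $O(\eta)$ to $J_hU$, so both errors stay at these levels. A fixed $S$ remains accurate enough over a constant distance, that is, for order $1/\eta$ steps.

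**Challenge.** Beyond that distance $S$ must be updated, and measuring a new Jacobian costs $n$ queries.

**Insight.** The algorithm only applies $S$ to vectors, so $S$ can be stored as a subroutine. We use the projected Schulz update
$$S_t=(I-U_tU_t^\top)\,S_{t-1}\,(2I-\widehat J_tS_{t-1}). \tag{3.1}$$
Applying $S_t$ takes two applications of $S_{t-1}$ and one product with $\widehat J_t$. Each update therefore doubles the cost of the controller and extends its life by a constant distance. We measure the Jacobian again only when the controller becomes too expensive.

> **Algorithm 1: Lazy ZOFL**
>
> **Require:** initial point $x_0$, accuracy $\epsilon$, step length $\eta$, radius $r$, integers $p,\ell\ge1$.
>
> Measure $\widehat J_0$ in full, and let $U_0$ be an orthonormal basis of $\ker\widehat J_0$.
>
> **for** $t=0,1,2,\dots$ **do**
>
> - **Step 1:** If $p\ell$ divides $t$, measure $\widehat J_t$ in full and set $S_t=\widehat J_t^{\,+}$. Otherwise, if $p$ divides $t$, define $S_t$ by (3.1). In all other cases set $S_t=S_{t-1}$.
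> - **Step 2:** Set $[g_t]_i=(f(x_t+rU_te_i)-f(x_t))/r$ for $i=1,\dots,d$. If $\|g_t\|\le\epsilon/2$, return $x_t$.
> - **Step 3:** Set $x_{t+1}=x_t-\eta\,U_tg_t/\|g_t\|-S_th(x_t)$.
> - **Step 4:** Let $U_{t+1}$ be an orthonormal basis of the range of $U_t-S_t\widehat J_{t+1}U_t$.

### 3.2 Theoretical Guarantees on Query Complexity

Fix $\rho\in(0,1]$ and let $\mathcal D=\{x:\|h(x)\|\le\rho\}$.

**Assumption 1 (Constraint regularity and conditioning).** The initial point satisfies $h(x_0)=0$, and $J_h$ is $1$-Lipschitz on $\mathbb R^n$. For all $x\in\mathcal D$, $\sigma_{\min}(J_h(x))\ge1$ and $\|J_h(x)\|\le\overline L_h$.

**Assumption 2 (Objective regularity).** The gradient $\nabla f$ is $1$-Lipschitz on $\mathbb R^n$, and $f(x_0)-\inf f\le\Delta$. For all $x\in\mathcal D$, $\|P_{J_h(x)}\nabla f(x)\|\le1$.

The constants equal to one are a choice of units. Suppose they were $M,\underline L_h,M_f,L_f$, in order of appearance, and put $L=M_f+L_fM/\underline L_h$. Measuring $x$, $h$ and $f$ in units of $\underline L_h/M$, $\underline L_h^2/M$ and $L\underline L_h^2/M^2$ gives the form above.

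**Theorem 1 (Upper bound).** *Suppose Assumptions 1 and 2 hold and $0<\epsilon\le\min\{\rho,\sqrt\Delta\}$. Run Algorithm 1 with*
$$\eta=\frac{\epsilon}{400},\qquad r=\frac{\eta^2}{\sqrt n},\qquad p=\Big\lfloor\frac1{96\eta}\Big\rfloor,\qquad \ell=\Big\lceil\tfrac12\log_2\big(2+\tfrac{m\epsilon}{d}\big)\Big\rceil .$$
*Then it returns an $\epsilon$-KKT point after*
$$O\Big(n+\frac{d\Delta}{\epsilon^2}+\frac{m\Delta}{\epsilon\log(2+m\epsilon/d)}\Big) \tag{3.2}$$
*queries. Every queried point $x$ satisfies $\|h(x)\|\le(11+\overline L_h)\eta^2$.*

The proof is in Appendix B.

**Remark 1 (Interpretation of the query bound).** The first term of (3.2) pays for the initial Jacobian. The second is the usual cost of ZO descent on a known $d$-dimensional manifold. The third is the cost of not knowing that manifold. It is proportional to the length $O(\Delta/\epsilon)$ of the trajectory, whereas ZOFL pays for the constraints at every step. Compared with $n\Delta/\epsilon^2$, the bound improves by a factor of order $n/d$ as $\epsilon\to0$.

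For $\ell>1$, the controller probes near earlier iterates. With $\ell=1$ it never does, and the same proof gives (3.2) without the logarithm.

## 4 Lower Bounds without the Transpose

We now show that the last term of (3.2) is necessary, starting with the linear problem behind it.

### 4.1 Slowly Varying Linear Systems

Call orthogonal matrices $W_0=I,W_1,\dots,W_\ell\in\mathbb R^{m\times m}$ a *slow sequence* if $\|W_j-W_{j-1}\|\le1/2$ for all $j$. An algorithm is given $b\ne0$ and may request products $W_jz$. It must find $y$ with $\|W_\ell y-b\|\le\|b\|/2$.

**Theorem 2 (Cost of drift).** *There is a deterministic algorithm that does this with $\min\{m,11^\ell\}$ products. If $m$ exceeds an absolute constant, any randomized algorithm that succeeds with probability at least $2/3$ on every slow sequence needs at least $\frac18\min\{m,e^{\ell/1001}\}-1$ products.*

The proof is in Appendix C. The $\Omega(m)$ bound of [9] concerns one matrix in isolation. Theorem 2 shows that it persists with access to a homotopy from the identity, once the homotopy has length a sufficiently large multiple of $\log m$. It also shows that the exponential growth in the cost of (3.1) cannot be avoided.

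### 4.2 Constrained Optimization

**Theorem 3 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $d\ge1$, $m\ge C$, $0<\epsilon\le c$, and*
$$C\log m\le\Delta/\epsilon\le e^{m/10}.$$
*For every randomized algorithm making at most*
$$c\,\frac{m\Delta}{\epsilon\log m}$$
*queries, there is an instance satisfying Assumptions 1 and 2, with $\rho=1$ and $\overline L_h=C$, on which it returns an $\epsilon$-KKT point with probability at most $1/3$. This holds even if $f$ is a fixed, known convex function and each query also returns the exact product $J_h(x)v$ for one chosen vector $v$.*

The algorithm may query anywhere in $\mathbb R^n$. The hard instances are $C^\infty$, and their derivatives of each order are bounded independently of $m$, $\epsilon$ and $\Delta$. A third-derivative bound, as assumed in [1], therefore does not remove the obstruction.

Let $N^\star$ be the smallest query budget with which some randomized algorithm succeeds with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2 with $\rho=1$ and $\overline L_h=C$.

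**Corollary 4 (Optimality).** *Let $d,m,\epsilon,\Delta$ be as in Theorem 3.*

1. *If $m\ge(d/\epsilon)^{1+\delta}$ for some $\delta>0$, then, with constants depending only on $\delta$,*
$$N^\star=\Theta\Big(\frac{m\Delta}{\epsilon\log m}\Big).$$
2. *If $d\ge C'(\Delta/\epsilon^2)\log(2+\Delta/\epsilon^2)$ for a suitable absolute constant $C'$, then*
$$N^\star=\Omega\Big(\frac{d\Delta}{\epsilon^2}+\frac{m\Delta}{\epsilon\log m}\Big).$$
*In this case Algorithm 1 is optimal up to a factor $O(\log m)$, and up to a constant if $m\le d/\epsilon$.*

Both results are proved in Appendix D. Part 2 uses the unconstrained lower bound of Xia and Yuan [7].

**Remark 2 (The role of the transpose).** With products by $J_h^\top$, a sufficiently accurate right inverse could be applied using $O(\overline L_h^2)$ Richardson steps on $J_hJ_h^\top$. The last term of (3.2) would then be absent. That term is the cost of an oracle that provides only forward products.

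## 5 Conclusions

Black-box equality constraints do not affect the leading $1/\epsilon^2$ term of zeroth-order optimization, beyond reducing the dimension to $n-m$. Their own cost is proportional to the distance travelled. When the constraints are numerous, it is $\Theta(m/\log m)$ queries per unit distance.

Some questions remain open. In the range of Corollary 4(2), our bounds differ by at most a logarithmic factor when $m\epsilon/d$ is large but subpolynomial in $m$. For small $d$, they need not match when $m<d/\epsilon$. The upper bound assumes exact function values and a feasible start, and it does not treat inequality constraints. The lower bound uses constraints whose Jacobian vanishes far from the feasible set, and we do not know whether it holds when the Jacobian is well conditioned on all of $\mathbb R^n$.

## Appendix A. Other Related Works

The ingredients of Algorithm 1 are classical. Tangent steps combined with restoration go back to Rosen [11], and moving frames on implicit manifolds to Rheinboldt [12]. Reusing a Jacobian is the principle of the chord and Shamanskii methods, whose local efficiency was studied by Brent [13]. Doikov, Chayti and Jaggi [14] give a global analysis of lazy Hessian updates. Without the projection, (3.1) is the iteration of Schulz [15], which is also used in the inverse-free Newton methods of Ulm and Moser (see [16]). We evaluate it recursively through the oracle and balance its cost against that of a new Jacobian.

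Lower bounds that exhibit a hidden random matrix of the original type appear in [17] for Wishart matrices and in [9] for Haar matrices. Other limits of transpose-free computation are given in [10]. Lemma E.1 extends the hidden Haar argument of [9] to a whole path of matrices. Its increments follow the Hua–Pickrell law, whose splitting property (Lemma E.2(i)) is due to Neretin [18]; see also [19]. Matrix–vector queries to slowly varying sequences have also been studied for estimation tasks such as the trace [20].

Hiding a solution at the end of a long tube is a standard device for fixed points and stationary points [21, 23]. The use of one coordinate as a clock for a random walk follows [22]. In our construction the Jacobian also rotates along the tube, so that each turn has to be decoded by a linear solve.

## Appendix B. Proof of Theorem 1

*Proof of Theorem 1.* We have $\eta\le1/400$. By (2.3) and the same estimate for $f$,
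$$\|\widehat J_t-J_h(x_t)\|\le\eta,\qquad \|g_t-U_t^\top\nabla f(x_t)\|\le\eta. \tag{B.1}$$
Lemma B.1 below gives $x_t\in\mathcal D$ and $\|J_h(x_t)U_t\|\le5\eta$.

*Stationarity.* Let $\pi_t=\|(I-P_{J_h(x_t)})\nabla f(x_t)\|$ be the stationarity residual. By Assumption 2, $\|\nabla f(x_t)\|\le1+\pi_t$. Lemma F.1 and (B.1) give
$$\pi_t\le\|g_t\|+\eta+5\eta(1+\pi_t),\qquad\text{hence}\qquad \pi_t\le2\max\{\|g_t\|,\epsilon/2\}.$$
If the algorithm stops at time $t$, then $\pi_t\le\epsilon$ and $\|h(x_t)\|\le10\eta^2\le\epsilon$. So the output is an $\epsilon$-KKT point.

*Descent.* If it does not stop, then $\|g_t\|>\epsilon/2$ and $\|\nabla f(x_t)\|\le1+2\|g_t\|$. Lemma B.1 gives $\|S_th(x_t)\|\le30\eta^2$ and $\|x_{t+1}-x_t\|\le2\eta$. Therefore
$$\begin{aligned}
f(x_{t+1})-f(x_t)&\le-\eta(\|g_t\|-\eta)+30\eta^2(1+2\|g_t\|)+2\eta^2\\
&=-\eta(1-60\eta)\|g_t\|+33\eta^2\le-\eta\epsilon/4 .
\end{aligned}$$
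The algorithm thus stops at a time $T\le4\Delta/(\eta\epsilon)=1600\Delta/\epsilon^2$.

*Number of queries.* After $j$ updates (3.1), one application of the controller costs at most $2^j-1$ queries, and $j\le\ell-1$. Apart from full measurements, one iteration costs at most
$$1+2d+(d+1)(2^{\ell-1}-1)\le2d\,2^\ell$$
queries. Since $p\ge1/(192\eta)$, there are at most $1+T/(p\ell)\le1+768\Delta/(\epsilon\ell)$ full measurements. The total is
$$O\Big(n+2^\ell\frac{d\Delta}{\epsilon^2}+\frac{n\Delta}{\epsilon\ell}\Big).$$
Put $u=m\epsilon/d$. Then $2^\ell\le2\sqrt{2+u}=O(1+u/\log(2+u))$. Together with $n=d+m$ and $\epsilon\le1$, this gives (3.2).

*Violation.* Every query is within distance $r\le\eta^2$ of an iterate. Its violation is at most $10\eta^2+\overline L_hr+r^2/2\le(11+\overline L_h)\eta^2$. ∎

### B.1 Bounding the Tracking Errors

**Lemma B.1.** *Let $\bar t=p\lfloor t/p\rfloor$. Under the conditions of Theorem 1, every iteration is well defined and satisfies*

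- (a) $\|h(x_t)\|\le10\eta^2$;
- (b) $\|\widehat J_tU_t\|\le4\eta$;
- (c) $\|S_t\|\le3$ *and* $\|I-\widehat J_{\bar t}S_t\|\le1/8$.

*If the algorithm does not stop at time $t$, then also*

- (d) $\|x_{t+1}-x_t\|\le2\eta$;
- (e) $\|I-AS_t\|\le1/4$ *for* $A\in\{J_h(x_t),\widehat J_{t+1}\}$.

*Proof.* We use induction along any finite part of the run, with the matrices $\widehat J_t$ of Section 2.2. Whenever (a) holds, $x_t\in\mathcal D$ and $\sigma_{\min}(\widehat J_t)\ge1-\eta\ge1/2$. In particular, $U_0$ is well defined, and (a) and (b) hold at $t=0$. Assume (a) and (b) at time $t$, and all five claims at earlier times.

*Claim (c).* If $p$ does not divide $t$, nothing changes. If $S_t=\widehat J_t^{\,+}$, then $\|S_t\|\le2$ and $\widehat J_tS_t=I$. In the remaining case put $E=I-\widehat J_tS_{t-1}$. By (e) at time $t-1$, $\|E\|\le1/4$. From (3.1),
$$I-\widehat J_tS_t=E^2+\widehat J_tU_tU_t^\top S_{t-1}(I+E),$$
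which has norm at most $1/16+15\eta\le1/8$.

Every $w$ in the range of $S_t$ satisfies $U_t^\top w=0$. Lemma F.1 then gives $\|(I-P_{\widehat J_t})w\|\le8\eta\|w\|$, so $\|\widehat J_tw\|\ge\frac12(1-8\eta)\|w\|\ge\frac38\|w\|$. Hence $\|S_t\|\le\frac83\|\widehat J_tS_t\|\le3$.

*Claim (d).* The step has length at most $\eta+30\eta^2\le2\eta$.

*Claim (e).* Since $t+1-\bar t\le p$, (d) and (B.1) give $\|A-\widehat J_{\bar t}\|\le2\eta p+2\eta\le4\eta p\le1/24$. Hence $\|I-AS_t\|\le1/8+3/24=1/4$.

*Claim (a) at time $t+1$.* By Taylor's theorem,
$$\|h(x_{t+1})\|\le\|(I-J_h(x_t)S_t)h(x_t)\|+\eta\|J_h(x_t)U_t\|+\tfrac12(2\eta)^2\le(2.5+5+2)\eta^2\le10\eta^2 .$$

*Claim (b) at time $t+1$.* We have $\|\widehat J_{t+1}-\widehat J_t\|\le4\eta$, so $\|\widehat J_{t+1}U_t\|\le8\eta$. The matrix $Y=U_t-S_t\widehat J_{t+1}U_t$ therefore satisfies $\sigma_{\min}(Y)\ge1-24\eta\ge1/2$. By (e),
$$\|\widehat J_{t+1}Y\|=\|(I-\widehat J_{t+1}S_t)\widehat J_{t+1}U_t\|\le2\eta .$$
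So $Y$ has rank $d$, and $\|\widehat J_{t+1}U_{t+1}\|\le2\eta/\sigma_{\min}(Y)\le4\eta$. ∎

## Appendix C. Proof of Theorem 2

**Notations.** Put $\nu=1000m$. For a subspace $V\subseteq\mathbb R^m$, let $\mu_V$ be the probability law on $SO(V)$ with density proportional to $\det(I+R)^\nu$ with respect to Haar measure. Rotations of $V$ act as the identity on $V^\perp$, and we write $\mu=\mu_{\mathbb R^m}$.

A *$\mu_V$-walk* is a sequence $W_j=R_j\cdots R_1$, $0\le j\le\ell$, with independent $R_j\sim\mu_V$. A *path query* at $z$ returns all of $W_1z,\dots,W_\ell z$.

*Proof of Theorem 2.* For the upper bound, $m$ products determine $W_\ell$. Alternatively, start from $S_0=I$ and suppose $\|I-W_{j-1}S_{j-1}\|\le1/4$. Then $\|S_{j-1}\|\le5/4$, so $E=I-W_jS_{j-1}$ has norm at most $7/8$. The operator $S_j=S_{j-1}\sum_{i=0}^{10}E^i$ satisfies
$$\|I-W_jS_j\|=\|E^{11}\|\le1/4 .$$
Applying $S_j$ takes 11 applications of $S_{j-1}$ and 10 products. Thus $y=S_\ell b$ costs $11^\ell-1$ products.

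For the lower bound we may assume $\ell\le\lceil1001\log m\rceil$, since a slow sequence can be extended by repeating its last matrix. By Lemma E.2(iii), a $\mu$-walk is slow with probability at least $1-\ell2^{-m}\ge3/4$. An algorithm with $q$ products therefore succeeds on the walk with probability at least $1/2$.

Replace each product by a path query, and count the output as one more. We may assume $q+1\le m/2$. If $Z$ is the span of these queries, success implies $\|\Pi_{W_\ell Z}b\|^2\ge\frac34\|b\|^2$. Lemma E.1 and Markov's inequality give
$$\tfrac12\le\tfrac43(q+1)\big(e^{-\ell/1001}+2/m\big),$$
so $q+1\ge\frac18\min\{m,e^{\ell/1001}\}$. ∎

## Appendix D. Proof of Theorem 3 and Corollary 4

*Proof of Theorem 3.* The functions below depend only on $(s,y)\in\mathbb R\times\mathbb R^m$, and we suppress the other $d-1$ coordinates. The initial point is $0$.

**The hidden curve.** Let $\ell=\lceil1001\log m\rceil$, so that $e^{-\ell/1001}\le1/m$. The instance has $N_s$ stages, where $N_s$ is chosen below. Put $s_k=k(\ell+1)$ and $s_\star=s_{N_s}$. Draw independently
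$$R_1,\dots,R_{N_s\ell}\sim\mu,\qquad v_1,\dots,v_{N_s}\sim\mathcal N(0,128^2I/m).$$
Set $O_j=R_j\cdots R_1$ and $\gamma_k=v_1+\dots+v_k$, with $O_0=I$ and $\gamma_0=0$. The *data of stage $k$* are $R_{(k-1)\ell+1},\dots,R_{k\ell}$ and $v_k$.

Fix a nondecreasing $C^\infty$ function $\beta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$\gamma(s)=\sum_{k=1}^{N_s}\beta(s-s_k+1)\,v_k,$$
$$A(s)=I+\sum_{k=1}^{N_s}\sum_{j=0}^{\ell-1}\beta(s-s_{k-1}-j)\big(O_{(k-1)\ell+j+1}-O_{(k-1)\ell+j}\big).$$
On $[s_{k-1},s_k-1]$, the curve stays at $\gamma_{k-1}$ while $A$ interpolates $\ell$ steps of the walk. On $[s_k-1,s_k]$, the matrix stays at $O_{k\ell}$ while the curve moves by $v_k$. With $\psi$ from Lemma F.3, put
$$\bar h(s,y)=\psi\big(A(s)(y-\gamma(s))\big).$$

**Regularity.** Let $\mathcal G$ be the event that $\|R_j-I\|\le1/2$ for all $j$ and $64\le\|v_k\|\le256$ for all $k$. By Lemmas E.2(iii) and F.2,
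$$\mathbb P(\mathcal G^c)\le N_s\ell\,2^{-m}+2N_se^{-m/6}. \tag{D.1}$$
On $\mathcal G$, the singular values of $A(s)$ lie in $[1/2,1]$. Consequently,
$$\|y-\gamma(s)\|>4\quad\Longrightarrow\quad \bar h=e_1\ \text{ near }(s,y). \tag{D.2}$$
Where $\|y-\gamma(s)\|\le4$, the derivatives of $A(s)(y-\gamma(s))$ are bounded by constants depending only on their order. Also $\partial_y\bar h=J_\psi\,A(s)$. By Lemma F.3, there is thus an absolute constant $\kappa\ge2$ such that, on $\mathcal G$:

- $\|J_{\bar h}\|\le\kappa$ and $J_{\bar h}$ is $\kappa$-Lipschitz;
- $\sigma_{\min}(\partial_y\bar h)\ge1/\kappa$ wherever $\|\bar h\|\le1/\kappa$.

Hence $h(x)=\kappa^3\bar h(x/\kappa^2)$ satisfies Assumption 1 with $\rho=1$ and $\overline L_h=\kappa^2$. We write $x=\kappa^2(s,y)$ from now on.

**The objective.** Let $f(x)=F(x_1)$, where $F(0)=0$ and
$$F'(\kappa^2s)=-3\kappa^2\epsilon\,\big(1-\beta(s-s_\star)\big).$$
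This function is convex and deterministic. For $c$ small, $|F'|\le1$ and $F''\le1$. Choose
$$N_s=\Big\lfloor\frac{\Delta}{6\kappa^4\epsilon(\ell+1)}\Big\rfloor ,$$
which is at least $1$ for $C$ large. Then $f(0)-\inf f\le3\kappa^4\epsilon(s_\star+1)\le\Delta$, so Assumption 2 holds.

On $\mathcal G$, at any point of $\mathcal D$, the kernel of $J_h$ contains the vector $(1,-(\partial_y\bar h)^{-1}\partial_s\bar h)$, whose norm is at most $2\kappa^2$. If $s\le s_\star$, the stationarity residual is therefore at least $3\epsilon/2$. Together with (D.2), this shows that on $\mathcal G$
$$\text{every }\epsilon\text{-KKT point satisfies } s>s_\star\text{ and }\|y-\gamma(s)\|\le4. \tag{D.3}$$

**A simulated oracle.** It suffices to treat algorithms with $N\le N_sm/256$ queries, since $N_sm=\Omega(m\Delta/(\epsilon\log m))$. Fix the algorithm's random seed. A query consists of a point $(s,y)$ and a direction $(\dot s,\dot y)$. We count the output as one more query.

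The simulator keeps a counter $k$, initially $1$. It knows the data of the stages before $k$. If $k\le N_s$, it also knows $b_k=O_{k\ell}v_k$, and it can make path queries to the walk
$$W^{(k)}_j=O_{(k-1)\ell+j}\,O_{(k-1)\ell}^\top .$$
By rotation invariance of $v_k$, the vector $b_k$ is independent of this walk and of the earlier stages. The simulator processes each query as follows.

1. If $k\le N_s$, it makes path queries at $O_{(k-1)\ell}(y-\gamma_{k-1})$ and $O_{(k-1)\ell}\,\dot y$. Let $Z_k$ be the span of all path queries made so far in stage $k$. If
$$\operatorname{dist}(b_k,W^{(k)}_\ell Z_k)\le\|b_k\|/2,$$
the stage is *cleared*. The simulator then receives the data of stage $k$, increments $k$, and repeats this item.
2. If $k=N_s+1$ or $s\le s_k$, it returns the true value and directional derivative of $\bar h$. Otherwise it returns the *default answer* $(e_1,0)$.

The true answers in item 2 can be computed from what the simulator knows. Indeed, for $s\in[s_{k-1},s_k]$, the vector $A(s)(y-\gamma(s))$ and its directional derivative are known linear combinations of $b_k$, $O_j(y-\gamma_{k-1})$ and $O_j\dot y$, with $(k-1)\ell\le j\le k\ell$.

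**Clearing all stages is unlikely.** Call a stage *short* if it is cleared within $m/64$ executions of item 1, hence with at most $m/32$ path queries. Condition on $b_k$ and on the history before stage $k$. The path queries of that stage then form an adaptive strategy against a fresh $\mu$-walk. By Lemma E.1 and Markov's inequality, the stage is short with probability at most
$$\frac43\cdot\frac m{32}\cdot\frac3m=\frac18 .$$
So the probability that at least $N_s/2$ stages are short is at most $1/4$.

If all stages are cleared and fewer than $N_s/2$ are short, item 1 is executed more than $N_sm/128$ times. But it is executed at most $N+1+N_s\le N_sm/128$ times when $m\ge512$. Hence
$$\mathbb P(\text{all stages are cleared})\le1/4. \tag{D.4}$$

**Default answers are almost always correct.** Call a query *missed* if it receives the default answer although $\|y-\gamma(s)\|\le4$. Consider a query that receives the default answer with counter $k$. This event and the query point are determined by the data of stages $1,\dots,k$. Condition on those data. Then
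$$\gamma(s)=\gamma_k+\xi,\qquad \xi\sim\mathcal N(0,\tau^2I/m),\qquad \tau^2=128^2\sum_{i>k}\beta(s-s_i+1)^2 .$$
If $\tau\ge14$, Lemma F.2 bounds the probability of a miss by $(16e/196)^{m/2}\le2^{-m}$.

If $\tau<14$, no term of the sum equals $1$, so at most its first term is nonzero. On $\mathcal G$ we then have $\|\xi\|\le2\tau\le28$. A miss would give
$$\|y-\gamma_{k-1}-v_k\|\le32\le\|v_k\|/2 .$$
Multiplying by $O_{k\ell}$ shows that item 1 would have cleared stage $k$, a contradiction. Summing over the queries,
$$\mathbb P(\mathcal G\text{ holds and some query is missed})\le(N+1)2^{-m}. \tag{D.5}$$

**Conclusion.** Suppose $\mathcal G$ holds and no query is missed. By (D.2), the simulated run coincides with the real run. If the output is an $\epsilon$-KKT point, (D.3) shows that it has $s>s_\star$ and does not receive the default answer. Thus all stages are cleared. By (D.4) and (D.5),
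$$\mathbb P(\text{success}\mid\mathcal G)\le\frac{1/4+(N+1)2^{-m}}{\mathbb P(\mathcal G)} .$$
Since $N_s\ell\le\Delta/\epsilon\le e^{m/10}$, (D.1) makes this at most $1/3$ for large $m$. Averaging over the seed, some fixed instance in $\mathcal G$ has success probability at most $1/3$. ∎

*Proof of Corollary 4.* The condition $\Delta/\epsilon\ge C\log m$ lets us absorb the term $n$ of (3.2) into the other two terms.

In part 1, $d/\epsilon\le m^{1/(1+\delta)}$ and $m\epsilon/d\ge m^{\delta/(1+\delta)}$. So (3.2) is at most a constant depending on $\delta$ times $m\Delta/(\epsilon\log m)$, which matches Theorem 3.

For part 2 we use the following result of [7], as stated in [8, Table 1]. Let $T=\Delta/\epsilon^2$ exceed an absolute constant, and let $d\ge C'T\log(2+T)$. Consider functions $F$ on $\mathbb R^d$ with $1$-Lipschitz gradient and $F(0)-\inf F\le\Delta$. Then randomized algorithms need $\Omega(dT)$ exact function values to find a point with $\|\nabla F\|\le\epsilon$.

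The instances $h(y,z)=y$, $f(y,z)=F(z)$ satisfy our assumptions, so $N^\star=\Omega(d\Delta/\epsilon^2)$. Combining this with Theorem 3 gives the lower bound. Comparison with (3.2) gives the last claim. ∎

## Appendix E. Bounding the Progress of Path Queries

**Lemma E.1 (Hidden walk).** *Let $m\ge4$, let $(W_j)$ be a $\mu$-walk, and fix $b\in\mathbb R^m$. If an adaptive strategy makes at most $q\le m/2$ path queries, with span $Z$, then*
$$\mathbb E\|\Pi_{W_\ell Z}\,b\|^2\le q\big(e^{-\ell/1001}+2/m\big)\|b\|^2 .$$

*Proof.* Fix the strategy's random seed. By linearity, and by adding queries if necessary, we may assume that it makes exactly $q$ orthonormal queries $z_1,\dots,z_q$. Let $\mathcal F_i$ be the information after $i$ queries, and let $V_i=\{z_1,\dots,z_i\}^\perp$. We prove the following by induction on $i$.

> *Claim.* One can write $W_j=Q_jB_j$ for all $j$, where the $Q_j$ are $\mathcal F_i$-measurable orthogonal matrices and, conditionally on $\mathcal F_i$, $(B_j)$ is a $\mu_{V_i}$-walk.

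For $i=0$ take $Q_j=I$. Assume the claim for $i$ and condition on $\mathcal F_i$. Write $V=V_i$, $z=z_{i+1}$ and $B_j=R_j\cdots R_1$. The next answer is equivalent to the sequence $w_j=B_jz$, where $w_0=z$. With $H$ as in Lemma E.2, define
$$H_j=H(w_{j-1},w_j),\qquad G_j=H_j\cdots H_1,\qquad R'_j=G_j^{-1}R_jG_{j-1},$$
where $G_0=I$. The $G_j$ are determined by the answer. They preserve $V$, and they satisfy $G_jz=w_j$ and $B_j=G_jR'_j\cdots R'_1$.

Now condition further on $R_1,\dots,R_{j-1}$. By Lemma E.2(i), $H_j^{-1}R_j$ has law $\mu_{V\cap w_{j-1}^\perp}$ and is independent of $w_j$. Conjugation by an orthogonal matrix $G$ maps $\mu_V$ to $\mu_{GV}$. So
$$R'_j=G_{j-1}^{-1}(H_j^{-1}R_j)G_{j-1}$$
has law $\mu_{V\cap z^\perp}$ and is independent of $w_j$. The conditional law of $w_j$ depends only on $w_{j-1}$.

The joint law of $(w_j,R'_j)_{j\le\ell}$ therefore factorizes into a Markov chain $(w_j)$ and an independent i.i.d. sequence $R'_j\sim\mu_{V_{i+1}}$. Replacing $Q_j$ by $Q_jG_j$ proves the claim for $i+1$.

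To finish, let $i<q$ and $k=m-i\ge m/2$. Iterating Lemma E.2(ii),
$$\mathbb E\big[(B_\ell z_{i+1})(B_\ell z_{i+1})^\top\mid\mathcal F_i\big]=\theta_k^\ell\,z_{i+1}z_{i+1}^\top+\frac{1-\theta_k^\ell}{k}\,\Pi_{V_i}\preceq\Big(\theta_k^\ell+\frac2m\Big)I .$$
Moreover, $\theta_k\le(\nu/(\nu+k))^2\le(2000/2001)^2\le e^{-1/1001}$. Since $Q_\ell$ is orthogonal and $\mathcal F_i$-measurable,
$$\mathbb E\langle W_\ell z_{i+1},b\rangle^2\le\big(e^{-\ell/1001}+2/m\big)\|b\|^2 .$$
The vectors $W_\ell z_1,\dots,W_\ell z_q$ form an orthonormal basis of $W_\ell Z$. Summing over $i$ completes the proof. ∎

For unit vectors $z$ and $w\ne-z$, let $H(z,w)$ be the rotation that takes $z$ to $w$ and fixes $\{z,w\}^\perp$. Part (i) of the next lemma is known [18, 19], and we include its short proof.

**Lemma E.2 (One step of the walk).** *Let $\dim V=k\ge3$, let $z\in V$ be a unit vector, let $R\sim\mu_V$, and put $w=Rz$.*

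- (i) *$H(z,w)^{-1}R$ has law $\mu_{V\cap z^\perp}$ and is independent of $w$.*
- (ii) *$\mathbb E[ww^\top]=\theta_kzz^\top+(1-\theta_k)\Pi_V/k$, where $\theta_k=\dfrac{\nu(\nu-1)}{(\nu+k)(\nu+k-1)}$.*
- (iii) *If $V=\mathbb R^m$, then $\mathbb P(\|R-I\|>1/2)\le2^{-m}$.*

*Proof.* (i) Split $V=\mathbb Rz\oplus(V\cap z^\perp)$ and write $w=(a,u)$. Almost surely $a>-1$. Then $H(z,w)^{-1}R=1\oplus R'$, and
$$R=\begin{pmatrix}a&-u^\top R'\\ u&\big(I-\frac{uu^\top}{1+a}\big)R'\end{pmatrix}.$$
Under Haar measure, $w$ is uniform on the sphere and $R'$ is an independent Haar rotation. The Schur complement of the entry $1+a$ in $I+R$ equals $I+R'$. Hence
$$\det(I+R)^\nu=(1+a)^\nu\det(I+R')^\nu .$$
This proves (i), and shows that $w$ has density proportional to $(1+a)^\nu$ on the sphere. In particular, $X=(1-a)/2$ has law $\mathrm{Beta}(\alpha,\alpha+\nu)$ with $\alpha=(k-1)/2$.

(ii) The law of $w$ is invariant under orthogonal maps of $V$ that fix $z$. So its second moment has the stated form, with $(1-\theta_k)/k=\mathbb E[1-a^2]/(k-1)$. The value of $\theta_k$ follows from
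$$\mathbb E[1-a^2]=4\,\mathbb E[X(1-X)]=\frac{(k-1)(2\nu+k-1)}{(\nu+k-1)(\nu+k)} .$$

(iii) We have $\|Rz-z\|^2=4X$ and
$$\mathbb EX^m=\prod_{i=0}^{m-1}\frac{\alpha+i}{\nu+2\alpha+i}\le\Big(\frac{3m}{2\nu}\Big)^m .$$
By Markov's inequality, $\mathbb P(\|Rz-z\|>1/4)\le(96m/\nu)^m=0.096^m$. The unit sphere has a $\frac12$-net of at most $5^m$ points, and $\|R-I\|$ is at most twice the maximum of $\|Rz-z\|$ over the net. A union bound gives $0.48^m\le2^{-m}$. ∎

## Appendix F. Auxiliaries

**Lemma F.1.** *Let $A\in\mathbb R^{m\times n}$ have full row rank, and let $U\in\mathbb R^{n\times d}$ have orthonormal columns, where $d=n-m$. Then $\|(I-P_A)-UU^\top\|\le\|AU\|/\sigma_{\min}(A)$.*

*Proof.* The two projectors have equal rank. Their distance is therefore the sine of the largest principal angle between their ranges, which is $\|P_AU\|=\|A^+AU\|$ [24, §2.5.3]. ∎

**Lemma F.2.** *Let $\xi\sim\mathcal N(0,\tau^2I/m)$ with $\tau>0$. For all $a\in\mathbb R^m$ and $t>0$,*
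$$\mathbb P(\|\xi-a\|\le t)\le(et^2/\tau^2)^{m/2}.$$
*Moreover, $\mathbb P(\|\xi\|\notin[\tau/2,2\tau])\le2e^{-m/6}$.*

*Proof.* The density of $\xi$ is at most $(m/(2\pi\tau^2))^{m/2}$, and a ball of radius $t$ has volume at most $(2\pi et^2/m)^{m/2}$. This gives the first bound. Taking $t=\tau/2$ bounds the lower tail by $(e/4)^{m/2}$. The Chernoff bound for $\chi^2_m$ bounds the upper tail by $(4e^{-3})^{m/2}$. Both are at most $e^{-m/6}$. ∎

**Lemma F.3.** *There is an absolute constant $c_0\in(0,1)$ and, for each $m\ge3$, a $C^\infty$ map $\psi:\mathbb R^m\to\mathbb R^m$ such that:*

- *$\psi(0)=0$, and $\psi(w)=e_1$ for $\|w\|\ge2$;*
- *the derivatives of $\psi$ of each order are bounded independently of $m$;*
- *$\sigma_{\min}(J_\psi(w))\ge c_0$ whenever $\|\psi(w)\|\le c_0$.*

*Proof.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Choose it so that $\varphi(t)=(1+t)\chi(t)$ takes the value $1$ at exactly one $t_*\in(1,2)$, with $\varphi'(t_*)\ne0$. Put
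$$\psi(w)=e_1+\chi(\|w\|)(w-e_1).$$
The first property is immediate. The second holds because $\chi(\|w\|)$ is a fixed smooth function of $\|w\|^2$ that vanishes for $\|w\|\ge2$.

A zero of $\psi$ has the form $w=-te_1$ with $t\ge0$ and $\varphi(t)=1$. So the zeros are $0$ and $-t_*e_1$. At the first, $J_\psi=I$. At the second, $J_\psi$ is diagonal with entries $\varphi'(t_*)$ and $\chi(t_*)$. Both matrices are invertible. Since $\|\psi\|=1$ outside a ball, compactness yields $c_0$ when $m=3$.

For general $m$, $J_\psi(w)$ preserves $\operatorname{span}\{e_1,w\}$ and acts as $\chi(\|w\|)I$ on its orthogonal complement. Thus $\|\psi(w)\|$ and $\sigma_{\min}(J_\psi(w))$ can be computed in a three-dimensional subspace containing $e_1$ and $w$, and the same $c_0$ works. ∎

## References

[1] R. Zhang, G. Zardini, A. Ozdaglar, J. Shamma, and N. Li. Zeroth-order constrained optimization from a control perspective via feedback linearization. arXiv:2509.24056, 2025.

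[2] R. Zhang and G. Zardini. Random-subspace sequential quadratic programming for constrained zeroth-order optimization. arXiv:2604.02202, 2026.

[3] R. Nozawa, P.-L. Poirion, and A. Takeda. Randomized subspace gradient method for constrained optimization. arXiv:2307.03335, 2023.

[4] R. Jin, Y. Zhou, Y. Tang, J. Song, and S. Gao. Query-efficient zeroth-order algorithms for nonconvex constrained optimization. arXiv:2510.19165, 2025.

[5] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 17, 2017.

[6] J. Li, K. Balasubramanian, and S. Ma. Stochastic zeroth-order Riemannian derivative estimation and optimization. *Math. Oper. Res.*, 48, 2023.

[7] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[8] Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

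[9] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[10] D. Halikias, M. E. Hochstenbach, and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.

[11] J. B. Rosen. The gradient projection method for nonlinear programming. Part II. Nonlinear constraints. *J. SIAM*, 9, 1961.

[12] W. C. Rheinboldt. On the computation of multi-dimensional solution manifolds of parametrized equations. *Numer. Math.*, 53, 1988.

[13] R. P. Brent. Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal.*, 10, 1973.

[14] N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. In *ICML*, 2023.

[15] G. Schulz. Iterative Berechnung der reziproken Matrix. *Z. Angew. Math. Mech.*, 13, 1933.

[16] O. H. Hald. On a Newton–Moser type method. *Numer. Math.*, 23, 1975.

[17] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

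[18] Yu. A. Neretin. Hua-type integrals over unitary groups and over projective limits of unitary groups. *Duke Math. J.*, 114, 2002.

[19] P. Bourgade, A. Nikeghbali, and A. Rouault. Ewens measures on compact groups and hypergeometric kernels. In *Séminaire de Probabilités XLIII*, 2011.

[20] P. Gokhale, M. Khodak, and S. Silwal. Dynamic estimation of slowly varying sequences. arXiv:2606.23655, 2026.

[21] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 5, 1989.

[22] S. Zhang. Tight bounds for randomized and quantum local search. *SIAM J. Comput.*, 39, 2009.

[23] S. Bubeck and D. Mikulincer. How to trap a gradient flow. In *COLT*, 2020.

[24] G. H. Golub and C. F. Van Loan. *Matrix Computations*, 4th ed. Johns Hopkins University Press, 2013.
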